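# A Short Proof of the Sun–Qi Theorems on NCP-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Qi studied five penalized variants of the Fischer-Burmeister function for the nonlinear complementarity problem with a continuously differentiable map. We observe that, up to sign, each variant is the Fischer-Burmeister function times a positive multiplier which is monotone on either side of the zero set. One product rule then replaces the separate computations of generalized gradients. Together with two classical formulas, this gives short proofs of their results on level sets, stationary points and nonsingularity, including those for their modified normal map. Two of their statements on nonsingularity at R-regular solutions are false as printed for Clarke's generalized Jacobian. We give counterexamples and prove both statements for the B-subdifferential under the original hypotheses.

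**Keywords:** nonlinear complementarity problem, NCP-function, generalized Jacobian, normal map

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
An NCP-function is a function on $\mathbb R^2$ whose zero set is $Z=\{(a,b)\mid a,b\ge0,\ ab=0\}$. Write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$, componentwise, and fix $\alpha>0$. We keep the numbering of Sun and Qi [17]:
$$
\begin{aligned}
\phi_2&=\sqrt{a^2+b^2}-a-b, &\qquad \phi_3&=\sqrt{[(\phi_2)_+]^2+\alpha[(ab)_+]^2},\\
\phi_4&=\phi_2-\alpha a_+b_+, & \phi_5&=\sqrt{\phi_2^2+\alpha(a_+b_+)^2},\\
\phi_6&=\sqrt{\phi_2^2+\alpha[(ab)_+]^4}, & \phi_7&=\sqrt{\phi_2^2+\alpha[(ab)_+]^2}.
\end{aligned}
$$
Here $\phi_2$ is the Fischer-Burmeister function [7], and $\phi_4$ is due to Chen, Chen and Kanzow [2]. The others appear in [17], where $\phi_3$ and $\phi_6$ are derived from merit functions in [11] and [20]. For a fixed $i$, put
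$$H_j(x)=\phi_i(x_j,F_j(x)),\quad j=1,\dots,n,\qquad f(x)=\tfrac12\|H(x)\|^2 .$$

The main result of [17], stated there as Theorems 1–4, is that $\phi_5,\phi_6,\phi_7$ share four properties of $\phi_4$ and that $\phi_3$ shares the first three. These properties concern smoothness, level sets, stationary points and nonsingularity. They are Theorems 1–4 below, with the same numbers. Theorems 5–9 of [17] are counterparts for a modified normal map, and we treat those too.

Two corrections are necessary. With Clarke's generalized Jacobian, as printed, Theorem 4 of [17] is false for $\phi_5,\phi_6,\phi_7$, and Theorem 9 of [17] is false as well. We prove both for the B-subdifferential, which is what the Newton method in [17, Section 6] uses. We also prove the Clarke form of Theorem 4 for $\phi_2$, $\phi_4$ and the signed versions of $\phi_5,\phi_6,\phi_7$. The other theorems hold as stated.

The argument in [17] differentiates each new function separately, with details given for $\phi_7$, and controls the resulting quotients by Tseng's comparison of $\phi_2$ with the minimum function [19]. It then appeals to [2, 3, 6, 11] for the remaining steps. Among later works, [18] treats stationary points under H-differentiability, [10] compares regularity conditions, and [1, 9] give general constructions of NCP-functions.

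Our argument handles all six functions at once. Let
$$r=\sqrt{a^2+b^2},\qquad \sigma=a+b-r=-\phi_2,\qquad \tau=\tfrac12(a+b+r).$$
Then
$$ab=\sigma\tau,\qquad \sigma\le\min(a,b). \tag{1}$$
So $\sigma$ is positive on the open positive quadrant, zero on $Z$, and negative elsewhere. The identity in (1) is the familiar rationalization of $\phi_2$. We use it to take the factor $\sigma$ out of every penalty term, a step we have not found in earlier proofs.

Define the signed function $\theta=\operatorname{sgn}(\sigma)|\phi_i|$. For $i=2,4$ we have $\phi_i=-\theta$. For the other indices $\phi_i=|\theta|$, and $-\theta$ is the function called $\bar\phi_i$ in [17]. Where $\sigma>0$, we have $(ab)_+=a_+b_+=\sigma_+\tau_+$. Where $\sigma<0$, we have $(ab)_+=\sigma_-\tau_-$ and $a_+b_+=0$. Substitution gives, on all of $\mathbb R^2$,
$$\theta=\sigma_+\,m^+(\sigma_+,\tau_+)-\sigma_-\,m^-(\sigma_-,\tau_-) \tag{2}$$
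with the following multipliers.

| $i$ | $m^+(s,t)$ | $m^-(s,t)$ |
|---|---|---|
| 2 | $1$ | $1$ |
| 3 | $\sqrt\alpha\,t$ | $\sqrt{1+\alpha t^2}$ |
| 4 | $1+\alpha t$ | $1$ |
| 5 | $\sqrt{1+\alpha t^2}$ | $1$ |
| 6 | $\sqrt{1+\alpha s^2t^4}$ | $\sqrt{1+\alpha s^2t^4}$ |
| 7 | $\sqrt{1+\alpha t^2}$ | $\sqrt{1+\alpha t^2}$ |

Every entry is smooth, and nondecreasing in each of $s,t\ge0$. In particular, $\theta$ is locally Lipschitz.

For a locally Lipschitz map $\Psi$, the B-subdifferential $\partial_B\Psi(x)$ is the set of limits of $\Psi'(x^k)$ as $x^k\to x$ through points of differentiability. Its convex hull is Clarke's generalized Jacobian $\partial\Psi(x)$. We quote no result about complementarity problems, and use the following general facts.

* **(C1)** For scalar $\Psi$, the set $\partial\Psi(x)$ is unchanged if the $x^k$ must avoid a given null set [4, Theorem 2.5.1].
* **(C2)** Row $j$ of any element of $\partial\Psi(x)$ lies in $\partial\Psi_j(x)$. If $g$ is scalar and locally Lipschitz and $T$ is $C^1$, then $\partial(g\circ T)(x)\subseteq\partial g(T(x))\,T'(x)$ [4, Proposition 2.6.2 and Theorem 2.3.10].
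* **(C3)** Semismoothness and strong semismoothness can be checked componentwise and are preserved by composition. All $C^1$ maps are semismooth. The Euclidean norm, the function $(\cdot)_+$ and maps with locally Lipschitz derivative are strongly semismooth [8, 13, 14].

**LEMMA 1** *Let $i\in\{2,\dots,7\}$.*

*(i) Off $Z$, the function $\theta$ is $C^1$ and both its partial derivatives are positive.*

*(ii) Let $(a,b)\in Z$, with $(a,b)\ne(0,0)$ if $i=3$. Then every $(\beta,\gamma)\in\partial\theta(a,b)$ satisfies*
$$\beta,\gamma\ge0,\qquad \beta+\gamma>0,\qquad \beta a=\gamma b=0. \tag{3}$$

**Proof:** Off $Z$ we have, componentwise,
$$\nabla\sigma=(1-a/r,\ 1-b/r)>0,\qquad \nabla\tau=\tfrac12(1+a/r,\ 1+b/r)\ge0,$$
and (2) reads $\theta=m\sigma$, where $m>0$ is the relevant entry of the table. The function $m$ is $C^1$ off $Z$, because $\tau_+=\tau$ where $\sigma>0$, and $\tau_-$ enters only through its square. Both $m$ and $\nabla m$ are bounded on bounded sets. Since $\sigma$ and $\tau$ are nondecreasing in $a$ and $b$, the function $m$ is nondecreasing where $\sigma>0$ and nonincreasing where $\sigma<0$. Hence
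$$\nabla\theta=m\nabla\sigma+\sigma\nabla m\ \ge\ m\nabla\sigma>0,$$
which proves (i).

Now approach $(a,b)\in Z$ from outside $Z$. The term $\sigma\nabla m$ tends to zero. The factor $m$ stays away from zero, since either $m\ge1$, or $i=3$ and $m=\sqrt\alpha\,\tau$ with $\tau(a,b)>0$. The vector $\nabla\sigma$ lies on the unit circle centred at $(1,1)$. It tends to $(0,1)$ if $a>0$ and to $(1,0)$ if $b>0$. So every limit of $\nabla\theta$ satisfies (3). These conditions define a convex set, and (C1) gives (ii). ∎

Define $\tilde H_j(x)=\theta(x_j,F_j(x))$, so that also $f=\frac12\|\tilde H\|^2$.

**THEOREM 1** *Let $i\in\{2,\dots,7\}$. Then $\phi_i$ is strongly semismooth, and $\phi_i^2$ and $f$ are $C^1$. The maps $H$ and $\tilde H$ are semismooth, and they are strongly semismooth at every point near which $F'$ is Lipschitz.*

**Proof:** As in [17], the semismoothness statements follow from (C3), applied here to (2). Off $Z$, the function $\phi_i^2=\theta^2$ has the continuous gradient $2\theta\nabla\theta$. Since $\theta$ is locally Lipschitz and vanishes on $Z$, at each point of $Z$ the function $\theta^2$ has gradient zero and $2\theta\nabla\theta$ tends to zero. ∎

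Sections 2, 3 and 4 deal with level sets, stationary points and nonsingularity. Section 5 applies the same tools to the modified normal map, and Section 6 contains final remarks.

## 2. Bounded Level Sets

Sun and Qi use the following condition of Chen, Chen and Kanzow.

**Assumption 1.** If $\|x^k\|\to\infty$ while $(x^k)_-$ and $F(x^k)_-$ stay bounded, then $\max_j\,(x^k_j)_+F_j(x^k)_+\to\infty$.

Equivalently, for each $C\ge0$ the set
$$X_C=\{x\mid (x_j)_-\le C,\ \ F_j(x)_-\le C,\ \ (x_j)_+F_j(x)_+\le C\ \text{ for all }j\}$$
is bounded.

The map $F$ is monotone on $\mathcal D$ if $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in\mathcal D$. A point $\bar x$ is strictly feasible if $\bar x>0$ and $F(\bar x)>0$. The next lemma is the argument of Mangasarian and McLinden [12], with $F(x)$ split into its positive and negative parts.

**LEMMA 2** *Let $F$ be monotone on a set $\mathcal D$ containing a strictly feasible point $\bar x$, and write $b=F(x)$. Suppose that for every $j$ the quantities*
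$$(x_j)_-,\qquad x_j(b_j)_+,\qquad(\bar x_j-x_j)(b_j)_-$$
*are bounded above on a set $X\subseteq\mathcal D$. Then $x$ and $b_+$ are bounded on $X$.*

**Proof:** The inequality $(x-\bar x)^T(b-F(\bar x))\ge0$ rearranges to
$$F(\bar x)^Tx+\bar x^Tb_+\ \le\ \bar x^TF(\bar x)+x^Tb_++(\bar x-x)^Tb_- . \tag{4}$$
The right side is bounded above. The left side is a combination, with fixed positive coefficients, of the numbers $x_j$ and $(b_j)_+$, all of which are bounded below. ∎

**THEOREM 2** *Let $i\in\{3,\dots,7\}$. Under Assumption 1, every level set $\{x\mid f(x)\le c\}$ is bounded. Assumption 1 holds if $F$ is monotone on $\mathbb R^n$ and has a strictly feasible point.*

**Proof:** From $m^-\ge1$ and (1) we get $\max(a_-,b_-)\le\sigma_-\le|\phi_i|$. For $a,b>0$, the definitions show that $|\phi_i|$ is at least $\alpha ab$ if $i=4$, at least $\sqrt\alpha\,(ab)^2$ if $i=6$, and at least $\sqrt\alpha\,ab$ otherwise. So each level set lies in some $X_C$. In the monotone case, Lemma 2 applies to $X_C$ with the bounds $C$, $C$ and $(\bar x_j+C)C$. ∎

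## 3. Stationary Points

A square matrix is a $P_0$-matrix if its principal minors are nonnegative, and a $P$-matrix if they are positive. Let $D_v$ denote the diagonal matrix with diagonal $v$. Linearity of the determinant in each row, or in each column, gives the classical expansion (cf. [5, Chapter 2])
$$\det(D_\beta+D_\gamma W)=\det(D_\beta+WD_\gamma)=\sum_{S\subseteq\{1,\dots,n\}}\Big(\prod_{j\notin S}\beta_j\prod_{j\in S}\gamma_j\Big)\det W_{SS}, \tag{5}$$
where the empty minor is $1$. If $W$ is a $P_0$-matrix, $\beta>0$ and $\gamma\ge0$, this sum is at least $\prod_j\beta_j>0$.

**THEOREM 3** *Let $i\in\{2,\dots,7\}$. If $\nabla f(x)=0$ and $F'(x)$ is a $P_0$-matrix, then $x$ solves the NCP.*

**Proof:** We follow the pattern of Facchinei and Soares [6]. Put $(\beta_j,\gamma_j)=\nabla\theta(x_j,F_j(x))$ if $\tilde H_j(x)\neq0$, and $(\beta_j,\gamma_j)=(1,1)$ otherwise. Then
$$0=\nabla f(x)=(D_\beta+D_\gamma F'(x))^T\tilde H(x).$$
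Lemma 1(i) gives $\beta,\gamma>0$, so the matrix is nonsingular by (5). Hence $\tilde H(x)=0$. ∎

## 4. Nonsingularity at a Solution

Let $x^*$ solve the NCP and let $W=F'(x^*)$. Put $\mathcal I=\{j\mid x_j^*>0\}$ and $\mathcal K=\{j\mid F_j(x^*)>0\}$, and let $\mathcal J$ consist of the remaining indices. The solution is *R-regular* if $W_{\mathcal{II}}$ is nonsingular and
$$Q=W_{\mathcal{JJ}}-W_{\mathcal{JI}}W_{\mathcal{II}}^{-1}W_{\mathcal{IJ}}$$
is a $P$-matrix. The following fact is known (see [6, Proposition 3.2]), and it can be read off from (5).

**LEMMA 3** *Let $x^*$ be R-regular. If $\beta,\gamma\ge0$, $\beta+\gamma>0$, $\beta_{\mathcal I}=0$ and $\gamma_{\mathcal K}=0$, then the determinant (5) is nonzero.*

**Proof:** The coefficients in (5) are nonnegative, and the one for $S=\{j\mid\gamma_j>0\}$ is positive. A positive coefficient forces $S=\mathcal I\cup T$ with $T\subseteq\mathcal J$. For such $S$, Schur's formula gives $\det W_{SS}=\det W_{\mathcal{II}}\det Q_{TT}$, which is nonzero and has the sign of $\det W_{\mathcal{II}}$. ∎

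**THEOREM 4** *Let $x^*$ be an R-regular solution. Suppose that $i\in\{2,4,5,6,7\}$, or that $i=3$ and $\mathcal J=\emptyset$. Then all elements of $\partial\tilde H(x^*)$ and of $\partial_BH(x^*)$ are nonsingular. For $i=2,4$, so are all elements of $\partial H(x^*)$.*

**Proof:** By (C2), each element of $\partial\tilde H(x^*)$ has the form $D_\beta+D_\gamma W$ with $(\beta_j,\gamma_j)\in\partial\theta(x_j^*,F_j(x^*))$. The conditions (3) are exactly the hypotheses of Lemma 3, so this matrix is nonsingular. For $i=2,4$ we have $H=-\tilde H$, and the proof is complete.

For the other indices, $H_j=|\tilde H_j|$. Let $H$ be differentiable at $x$. If $H_j(x)\ne0$, then $\tilde H_j=\pm H_j$ near $x$. If $H_j(x)=0$, then $x$ minimizes $H_j$, so $|\tilde H_j(x+h)|=o(\|h\|)$ and both functions have derivative zero at $x$. Thus $\tilde H'(x)$ exists and agrees with $H'(x)$ up to the signs of rows. Taking limits along a subsequence on which these signs are constant, we see that each element of $\partial_BH(x^*)$ agrees with an element of $\partial\tilde H(x^*)$ up to the signs of rows. ∎

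**Remark.** Theorem 4 of [17] asserts nonsingularity throughout $\partial H(x^*)$ for $i=5,6,7$ too. Take $n=1$ and $F(x)=x-1$. The solution $x^*=1$ is R-regular. It also minimizes the nonnegative function $H$, so $0\in\partial H(x^*)$. Hence the printed assertion is false for these three functions.

**Remark.** The table shows why $\phi_3$ is exceptional: it has the only multiplier that vanishes at the origin. Sun and Qi's example $F(x)=x$, in which $H(x)=\sqrt\alpha\,x^2$ for $x>0$, shows that the condition $\mathcal J=\emptyset$ cannot be dropped.

## 5. The Modified Normal Map and Its Smoothing

In this section $F$ need only be $C^1$ on an open set containing $\mathbb R^n_+$. The Chen-Harker-Kanzow-Smale function $\psi(\mu,w)=\frac12\big(w+\sqrt{w^2+4\mu^2}\big)$ (see [3]) satisfies
$$w_+\le\psi\le w_++|\mu|,\qquad \psi\,(\psi-w)=\mu^2. \tag{6}$$
Given $(u,z)\in\mathbb R^{2n}$, write $x_j=\psi(u_j,z_j)$, $y=x-z$ and $b=F(x)$. Then $x,y\ge0$ and $x_jy_j=u_j^2$. The maps of Sun and Qi are
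$$E_j(u,z)=b_j-y_j+\alpha x_j\psi(u_j,b_j),\qquad \Phi(u,z)=(u,E(u,z)),\qquad G(z)=E(0,z). \tag{7}$$

Let $M(z)=F(z_+)-z_-$ be Robinson's normal map [15]. Then $G_j=M_j+\alpha(z_j)_+(M_j)_+$, which has the sign of $M_j$. So $\Phi(u,z)=0$ exactly when $u=0$ and $M(z)=0$. The map $\Phi$ is $C^1$ where $u>0$. By (C3) it is semismooth everywhere, and strongly semismooth at $(u,z)$ if $F'$ is Lipschitz near $x$. These facts are Theorem 6 of [17]. The next result contains Theorems 5 and 7 of [17].

**THEOREM 5** *If $F$ is monotone on $\mathbb R^n_+$ and has a strictly feasible point $\bar x$, then $\|\Phi\|$ and $\|G\|$ have bounded level sets.*

**Proof:** Let $\|\Phi(u,z)\|\le\delta$. If $b_j>0$, then (6) and (7) give $(1+\alpha x_j)b_j\le\delta+y_j$. Therefore, in all cases,
$$x_j(b_j)_+\le\frac{\delta x_j+u_j^2}{1+\alpha x_j}\le\frac\delta\alpha+\delta^2 .$$
If $b_j<0$, they give $-b_j\le(1+\alpha x_j)\delta$. Therefore, in all cases,
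$$(\bar x_j-x_j)(b_j)_-\le\bar x_j(1+\alpha\bar x_j)\delta,$$
since the left side is nonpositive when $x_j\ge\bar x_j$. By Lemma 2, $x$ and $b_+$ are bounded. Finally, $0\le y_j\le\delta+(b_j)_++\alpha x_j((b_j)_++\delta)$, so $z=x-y$ is bounded. The statement for $G$ is the case $u=0$. ∎

Part (i) below is Theorem 8 of [17], and part (ii) is the corrected Theorem 9.

**THEOREM 6** *(i) If $u>0$ and $F'(x)$ is a $P_0$-matrix, then $\Phi'(u,z)$ is nonsingular.*

*(ii) If $M(z^*)=0$ and the solution $x^*=z^*_+$ is R-regular, then all elements of $\partial_B\Phi(0,z^*)$ are nonsingular.*

**Proof:** Let $\Phi$ be differentiable at $(u,z)$, so that $\det\Phi'=\det E_z'$. By the chain rule for directional derivatives, for every $h$ we have $E_z'h=Nh$ with
$$N=D_\rho\,(D_\beta+F'(x)D_\gamma),\qquad \rho_j=1+\alpha x_j\omega_j,\qquad \beta_j=\frac{1-\gamma_j+\alpha\gamma_j\psi(u_j,b_j)}{\rho_j}. \tag{8}$$
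Here $\gamma_j,\omega_j\in[0,1]$ are one-sided slopes of $\psi(u_j,\cdot)$ at $z_j$ and $b_j$ respectively, the sides depending on $h$. Only finitely many matrices $N$ occur, and $\mathbb R^n$ is not a finite union of proper subspaces. So $E'_z$ equals one of them. (This step is standard for piecewise smooth maps; cf. [16].)

In case (i) we have $\gamma_j<1$ for all $j$. Hence $\beta>0$, and (5) gives $\det N>0$.

In case (ii), let $(u,z)\to(0,z^*)$ along a sequence defining the given element, and pass to a subsequence on which $\gamma$ and $\omega$ converge. Since $F(x^*)=z^*_-$, we have $z_j^*>0$ on $\mathcal I$ and $z_j^*<0$ on $\mathcal K$. In the limit, therefore, $\gamma_j=1$ on $\mathcal I$, $\gamma_j=0$ on $\mathcal K$, and $\psi(u_j,b_j)=0$ off $\mathcal K$. Thus $\beta_j=(1-\gamma_j)/\rho_j$ with $\rho_j\ge1$ for all $j$, and Lemma 3 applies. ∎

**Remark.** Theorem 9 of [17] states (ii) with $\partial\Phi$ in place of $\partial_B\Phi$. This fails for every $\alpha>0$, even for a strongly monotone affine map. Let
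$$\kappa=\sqrt{2+4/\alpha},\qquad z^*=\begin{pmatrix}1\\0\end{pmatrix},\qquad F(x)=\begin{pmatrix}1&\kappa\\ \kappa&\kappa^2+1\end{pmatrix}(x-z^*).$$
Then $x^*=z^*$ is R-regular, with $W_{\mathcal{II}}=Q=1$. Take $u=0$ and $z=z^*\pm\varepsilon(1,1)^T$ with $0<\varepsilon<1$. The two signs give $b>0$ and $b<0$ respectively, and $\Phi$ is $C^1$ near both points. By (8), the limits of $E_z'$ as $\varepsilon\to0$ are
$$N_1=\begin{pmatrix}1+\alpha&(1+\alpha)\kappa\\ \kappa&\kappa^2+1\end{pmatrix},\qquad N_2=\begin{pmatrix}1&0\\ \kappa&1\end{pmatrix}.$$
Since $\det(N_1+N_2)=4+2\alpha-\alpha\kappa^2=0$, the midpoint of the corresponding limits of $\Phi'$ is a singular element of $\partial\Phi(0,z^*)$.

## 6. Final Remarks

The main simplification is the factorization (2). With it, no multiplier has to be differentiated explicitly, no indeterminate quotient arises from the penalties, and no comparison such as Tseng's is needed to bound them. The same proof of Lemma 1 covers any further multipliers that are positive and have the smoothness and monotonicity used there.

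The other two tools are classical. Inequality (4) gives the level set results for $H$, $G$ and $\Phi$ in the monotone case, without the subsequences and index partitions used for $G$ and $\Phi$ in [17]. Expansion (5) supplies the linear algebra for Theorems 3, 4 and 6.
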